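\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\numberwithin{equation}{section}

\begin{document}

\title[Conformal uniformization of Hilbert manifolds]{Conformal uniformization of Hilbert manifolds and global inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that any two Riemannian metrics on a manifold modelled on $\ell^2$ are related by a smooth diffeomorphism for which the quotient of the norm and the co-norm of the differential is at most $1+\varepsilon$. They are also related by a homeomorphism which is conformal, in the metric sense, at every point. Both mappings can be taken arbitrarily close to the identity, and no uniformity is required of the metrics. It follows that Riemannian Hilbert manifolds are classified conformally by their homotopy type, and that every local diffeomorphism between them becomes almost conformal after a small change of variables.
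\end{abstract}

\maketitle

\section{Introduction}

Let $f$ be a local diffeomorphism of a Banach space. Two numbers are attached to $f$ at each point $x$: the norm $\|df(x)\|$ and the co-norm $\|df(x)^{-1}\|^{-1}$ of its differential. The classical route to global invertibility uses the second one. By the theorem of Hadamard \cite{Had}, in the form given by John \cite{John} and Plastock \cite{Pla}, $f$ is bijective whenever
\[
\int_0^\infty \inf_{\|x\|\le t}\|df(x)^{-1}\|^{-1}\,dt=\infty .
\]
Pourciau \cite{Pou} carried this criterion over to the Clarke differential. Jaramillo, Madiedo and S\'anchez-Gonz\'alez \cite{JMS}, whose work is our starting point, extended it to Finsler manifolds, and infinite-dimensional manifolds are treated in \cite{GJM}.

In finite dimensions there is a second criterion, which involves only the quotient $K_f$ of the norm by the co-norm. Zorich \cite{Zor1} proved that a local diffeomorphism of $\Real^n$, $n\ge3$, with $K_f$ bounded is bijective. This is one of many signs that a conformal structure carries global information. For instance, no diffeomorphism of $\Real^n$ onto a ball has $K_f$ bounded if $n\geq 2$, and a bound on $K_f$ gives local quasisymmetry estimates which have recently been shown to be independent of $n$ \cite{Dim}. In Hilbert space, Nevanlinna \cite{Nev} proved that smooth mappings with $K_f\equiv1$ are M\"obius transformations. What survives under a bound $K_f\le K$ is a problem discussed by Zorich \cite{Zor2} and V\"ais\"al\"a \cite{Vai}, and a Hilbert space version of Zorich's theorem is asserted in \cite{Zor3}.

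\smallskip

The aim of this paper is to settle the underlying classification problem on all manifolds modelled on $\ell^2$, with the best possible constant. We show that \emph{any two Riemannian metrics on such a manifold are related by a smooth diffeomorphism with $K_f\le1+\varepsilon$} (Theorem \ref{thm:smooth}), and \emph{by a homeomorphism which is conformal at every point} (Theorem \ref{thm:conformal}). These mappings can be chosen arbitrarily close to the identity. The metrics need only be continuous, and they need not be complete or comparable with each other.

Thus the homotopy type is the only conformal invariant of a Riemannian Hilbert manifold. In particular the Riemann mapping theorem holds for every contractible domain in $\ell^2$, the whole space included. As for global inversion, every local diffeomorphism acquires distortion at most $1+\varepsilon$ after a small change of variables. Hence such a bound implies no topological property at all, and the assertion of \cite{Zor3} fails when distortion has its usual pointwise meaning.

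The proof alternates two operations. The first is a corrugation in the spirit of Nash \cite{Nash}. It rests on a phenomenon discovered by Iwaniec \cite{Iwa}: in dimension at least three, a rank-one oscillation can lower the distortion of a linear mapping at all points. We obtain a gain which does not depend on the number of singular values to be moved, provided that this number is locally finite and that there are many spare directions of intermediate stretch. In $\Real^n$ such gains are limited, since a limit of mappings of distortion $K$ has distortion at most $K^2$ \cite{GI}. The second operation has no finite-dimensional analogue. By cutting off the tails of a basis expansion, a device common in infinite-dimensional topology, it makes the metric conformal up to locally finite rank. This renews the spare directions, and the first operation can start again.

Section 2 fixes the terminology and contains three auxiliary lemmas, one of which is an application of the Hadamard--John theorem. The two operations are constructed and combined in Section 3. The main theorems and their consequences are proved in Section 4.

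\section{Distortion on Hilbert manifolds}

Throughout, $H$ is the real space $\ell^2$, with norm $|\cdot|$, and $g_0(v)=|v|^2$. Quadratic forms are identified with symmetric bilinear forms. We write $\pi_E$ for the orthogonal projection onto a closed subspace $E$. A form or a functional \emph{on $E$} is regarded as one on $H$ by composition with $\pi_E$. Smooth means $C^\infty$.

A \emph{Hilbert manifold} is a separable metrizable smooth manifold modelled on $H$. A \emph{Riemannian metric}, or simply a \emph{metric}, is a field of positive quadratic forms, norm continuous in charts, each of which defines the topology of its tangent space. We use the following classical result \cite{BK,EE}.

\begin{thm}\label{thm:EE}
Every Hilbert manifold is diffeomorphic to an open subset of $H$. Every homotopy equivalence between Hilbert manifolds is homotopic to a smooth diffeomorphism.
\end{thm}

\begin{defn}
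The \textbf{distortion} of a $C^1$ local diffeomorphism $f:(M,g)\to(N,h)$ at $p$ is the quotient of the norm of $df(p)$ by its co-norm:
\[
K_f(p)=\|df(p)\|\,\|df(p)^{-1}\|,
\]
where the tangent spaces are normed by $g_p$ and $h_{f(p)}$.
\end{defn}

For a metric $h$ on an open set $M\subset H$ we put
\[
\omega_h(p)=\log\Big(\sup_{|v|=1}h_p(v)\Big/\inf_{|v|=1}h_p(v)\Big).
\]
This function is continuous, and it does not change when $h$ is multiplied by a positive function. For $f:(M,g_0)\to(N,h)$ we have $K_f=\exp(\omega_{f^*h}/2)$.

\begin{defn}\label{def:conf}
Let $d_g$ and $d_h$ denote the Riemannian distances. A homeomorphism $f:(M,g)\to(N,h)$ is \textbf{conformal} if, for every $p\in M$ and all sequences $x_k,y_k\to p$ in $M\setminus\{p\}$,
\[
\frac{d_g(x_k,p)}{d_g(y_k,p)}\to s\in[0,\infty]
\quad\text{implies}\quad
\frac{d_h(f(x_k),f(p))}{d_h(f(y_k),f(p))}\to s .
\]
\end{defn}

The case $s=1$ says that the linear dilatation of $f$ equals $1$ at every point. Compositions of conformal homeomorphisms are conformal, and so are their inverses, as one sees by passing to subsequences. A diffeomorphism is conformal exactly when $K_f\equiv1$.

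\begin{notation}\label{not}
For nonnegative forms, or fields of them, $g\sim_\eta g'$ means $e^{-\eta}g\le g'\le e^\eta g$. This relation is preserved by pull-backs.

A \emph{distance} on $M$ is any distance function $d$ inducing its topology. For a homeomorphism $\Phi$ of $M$ we put $\|\Phi\|_d=\sup_pd(\Phi(p),p)$. Then $\|\Phi^{-1}\|_d=\|\Phi\|_d$ and $\|\Phi\circ\Psi\|_d\le\|\Phi\|_d+\|\Psi\|_d$. We say that $\Phi$ is \emph{supported in} $O$ if it is the identity outside a subset of $O$ which is closed in $M$.
\end{notation}

The distance $d$ will always be arbitrary, so we are free to enlarge it. We may make it complete, and we may add to it $|u(p)-u(q)|$ for any continuous function $u$. If $M\subset H$ is open and $\delta>0$ is continuous, we may also arrange that $\|\Phi\|_d\le1$ implies $|\Phi(p)-p|\le\delta(p)$. For this, take a positive $1$-Lipschitz function $\delta_0\le\delta$ and add to $d$ the length distance of $2|v|/\delta_0(p)$, truncated at $2$.

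\begin{lem}\label{lem:comp}
Let $d$ be complete, and let $\Phi_n$ be smooth diffeomorphisms of $M$ supported in the members $O_n$ of a locally finite family, with $\sum\|\Phi_n\|_d<\infty$. Then the sequence $\Phi_1\circ\dots\circ\Phi_n$ is locally eventually constant, and its limit $\Phi$ is a diffeomorphism of $M$.
\end{lem}

\begin{proof}
Near any point, $\Phi_n=\id$ for large $n$. So $\Phi$ exists and is an injective local diffeomorphism. Given $q$, the points $\Phi_n^{-1}\circ\dots\circ\Phi_1^{-1}(q)$ converge to some $p$. By the first remark they are eventually equal to $p$, and then $\Phi(p)=q$.
\end{proof}

From now until the end of Section 3, $M$ is an open subset of $H$ and $d$ is a distance on $M$. All the diffeomorphisms that we construct are smooth.

\begin{lem}\label{lem:part}
For every open cover of $M$ there are smooth functions $\psi_j,\tilde\psi_j:M\to[0,1]$, each with bounded derivative, such that $\sum\psi_j^2=1$, $\tilde\psi_j=1$ on $\supp\psi_j$, and the supports of the $\tilde\psi_j$ form a locally finite refinement of the cover.
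\end{lem}

\begin{proof}
Cover $M$ by a sequence of open balls $B_j$ such that each concentric ball $5B_j$ lies in a member of the cover. For $k=1,2,3$ let $u_{j,k}$ be a radial bump function equal to $1$ on $kB_j$ and supported in $(k+1)B_j$. Take
\[
\psi_j=\sin\big(\tfrac\pi2u_{j,2}\big)\prod_{i<j}\cos\big(\tfrac\pi2u_{i,2}\big),\qquad
\tilde\psi_j=u_{j,3}\prod_{i<j}(1-u_{i,1}).\qedhere
\]
\end{proof}

Our perturbations of the identity will be small, but their derivatives will not. The next lemma shows that they are nevertheless globally invertible. For a field of operators $W$ we write $(g\circ W)_p(v)=g_p(W(p)v)$.

\begin{lem}\label{lem:pert}
Let $g$ be a metric on $M$, let $L:M\to[1,\infty)$ be continuous and let $\eta>0$. There is a continuous $\delta:M\to(0,\infty)$ with the following property. If $V:M\to H$ is smooth, $W$ is a field of invertible operators, and
\[
\|W^{-1}\|\le L,\qquad |V|\le\delta,\qquad\|I+dV-W\|\le\delta,
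\]
then $\Phi=\id+V$ is a diffeomorphism of $M$, $\|\Phi\|_d\le\eta$ and $\Phi^*g\sim_\eta g\circ W$.
\end{lem}

\begin{proof}
We have $d\Phi=(I+\Xi)W$ with $\|\Xi\|\le\delta L$. By the continuity of $g$, $d$ and $L$, the last two assertions hold near any given point if $\delta$ is less than a suitable positive constant there. A partition of unity gives a continuous $\delta$ which works everywhere.

Let $2r(p)$ be the supremum of the radii $s\le1$ such that $B(p,s)\subset M$ and $\sup L\le2\inf L$ on $B(p,s)$. Then $r$ is positive and $\frac12$-Lipschitz. We also require $\delta\le\delta_1:=r/(100L)$. Then $\Phi(M)\subset M$, and on $B(p,r(p))$ we have $\|d\Phi^{-1}\|\le4L(p)$ and $|V|\le3\delta_1(p)$. By John's local form of the Hadamard theorem \cite{John}, $\Phi$ has a continuous right inverse $G$, with $G(\Phi(p))=p$, on the ball with centre $\Phi(p)$ and radius $r(p)/(4L(p))=25\delta_1(p)$. This ball contains $p$, so $\Phi$ is onto.

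Suppose that $\Phi(p)=\Phi(q)$, with $\delta_1(q)\le\delta_1(p)$. Then $|p-q|\le2\delta_1(p)$, and $\Phi$ maps the segment $[p,q]$ within $6\delta_1(p)$ of $\Phi(p)$. By uniqueness of lifts, $G\circ\Phi$ is the identity on this segment. Hence $q=G(\Phi(q))=p$.
\end{proof}

\section{Reduction of the distortion}

We begin with the operation which requires infinite dimension. It is based on a uniformly small mapping whose differential is close to the identity modulo finite rank.

\begin{lem}\label{lem:tail}
Let $(e_j)$ be an orthonormal basis of $H$ and let $\eta>0$. There are a smooth mapping $w:H\to H$ and a smooth field $P$ of diagonal operators, with $0\le P\le I$, such that
\[
|w|\le\eta,\qquad\|dw-(I-P)\|\le\eta,
\]
and near each point all but finitely many diagonal entries of $P$ vanish.
\end{lem}

\begin{proof}
Fix a large $N$. Choose a smooth $\sigma:[0,\infty)\to[0,1]$ which equals $1$ on $[0,\eta^2e^{-N}]$, vanishes on $[\eta^2,\infty)$ and satisfies $|s\sigma'(s)|\le2/N$. For $x=\sum x_je_j$ put $s_j=\sum_{i\ge j}x_i^2$ and
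\[
w(x)=\sum_j\sigma(s_j)x_je_j,\qquad P(x)e_j=(1-\sigma(s_j))e_j .
\]
Near each point $\sigma(s_j)=1$ for all large $j$, so $w$ and $P$ are smooth. Only the indices with $s_j<\eta^2$ contribute to $w(x)$, whence $|w|\le\eta$. Since $\|ds_j\|\le2\sqrt{s_j}$,
\[
\|dw-(I-P)\|^2\le\frac{16}{N^2}\sum_{\eta^2e^{-N}<s_j<\eta^2}\frac{x_j^2}{s_j}\le\frac{16(N+1)}{N^2}.
\]
Here we have bounded the last term of the sum by $1$, and the others by $x_j^2/s_j=1-s_{j+1}/s_j\le\log(s_j/s_{j+1})$.
\end{proof}

We call a metric $h$ \emph{normalized} if $e^{-\omega_h/2}g_0\le h\le e^{\omega_h/2}g_0$. Every metric becomes normalized after multiplication by a continuous positive function.

\begin{prop}\label{prop:rank}
Let $h$ be a normalized metric, $\omega=\omega_h$, let $\chi:M\to[0,1]$ be smooth and let $\eta>0$. There are a diffeomorphism $\Psi$, equal to the identity outside $\supp\chi$, and a metric $h'$ such that $\|\Psi\|_d\le\eta$, $\Psi^*h\sim_\eta h'$ and:
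\begin{itemize}
\item[(a)] $e^{-\omega/2-\eta}g_0\le h'\le e^{\omega/2+\eta}g_0$.
\item[(b)] On $\{\chi=1\}$ we have $h'(v)=|v+Tv|^2$, where $T$ is a smooth field of self-adjoint operators on $M$. There are finite-dimensional subspaces $E_1\subset E_2\subset\cdots$ such that, near each point of $M$, the range of $T$ lies in a fixed $E_n$.
\end{itemize}
\end{prop}

\begin{proof}
Write $h(v)=|Av|^2$ with $A$ positive. Let $\delta$ be given by Lemma \ref{lem:pert} for $h$, $\eta$ and $L=e^{\omega/2+\eta}$. A positive operator is a norm limit of positive operators with finite spectrum. So we can find functions $\psi_j$ as in Lemma \ref{lem:part} and constant positive operators $A_j$, each with an orthonormal basis of eigenvectors, such that on $\supp\psi_j$ the functions $1/\delta$ and $\|d\chi\|$ are bounded and
\[
e^{-\omega/4-\eta/2}\le A_j\le e^{\omega/4+\eta/2},\qquad
\|A^{-1}-A_j^{-1}\|\,(1+\|A_j\|)\le\delta/2 .
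\]
Apply Lemma \ref{lem:tail} to the eigenbasis of $A_j$, with a tolerance $\eta_j$, to get $w_j$ and $P_j$. Put
\begin{gather*}
A_j'=I+(A_j-I)P_j,\qquad A'=(1-\chi)A+\chi\sum_j\psi_j^2A_j',\\
W=A^{-1}A',\qquad V=\chi\sum_j\psi_j^2\,(A_j^{-1}-I)w_j .
\end{gather*}
The operator $A_j'$ is self-adjoint, and its eigenvalues lie between $1$ and those of $A_j$. Hence $h'(v):=|A'v|^2=(h\circ W)(v)$ satisfies (a), and $\|W^{-1}\|\le L$. Property (b) holds with $T=\sum\psi_j^2(A_j-I)P_j$, if $E_n$ is spanned by the first $n$ vectors of the first $n$ bases.

Finally, $(A_j^{-1}-I)(I-P_j)=A_j^{-1}A_j'-I$. If each $\eta_j$ is small enough, then $|V|\le\delta$ and $dV$ is within $\delta/2$ of $\chi\sum\psi_j^2(A_j^{-1}A_j'-I)$. The latter is within $\delta/2$ of $W-I=\chi\sum\psi_j^2(A^{-1}A_j'-I)$. By Lemma \ref{lem:pert} we may take $\Psi=\id+V$.
\end{proof}

We turn to the corrugation. It acts on two metrics at once. The essential point is that, on a given finite-dimensional subspace, it adds the \emph{same positive} form to both of them, together with fluctuations of opposite signs. For a finite nonempty set $\Lambda$ of functionals we write $[\Lambda]=(\#\Lambda)^{-1}\sum_{\ell\in\Lambda}\ell^2$.

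\begin{lem}\label{lem:step}
Let $0<t\le\frac1{10}$, $0<\tau\le\frac1{100}$ and $\eta>0$. Let $g,h$ be metrics on $M$ which are smooth on an open set $O$, and let $\chi:M\to[0,1]$ be smooth with support in $O$. Let $E\perp F$ be closed subspaces, with $\dim E<\infty=\dim F$, such that
\begin{equation}\label{eq:fresh}
g(z,v)=h(z,v)=\langle z,v\rangle\quad\text{on $O$, for $z\in F$ and $v\in H$.}
\end{equation}
Suppose that $O$ is a union of open sets $U$, each provided with a finite set $\Lambda_U$ of functionals on $E$ such that $[\Lambda_U]\le2g$ and $[\Lambda_U]\le2h$ on $U$.

Then there are diffeomorphisms $\Phi,\Psi$ supported in $O$, with $\|\Phi\|_d,\|\Psi\|_d\le\eta$, and metrics
\begin{align*}
g'&=g-|\pi_F\cdot|^2+q_g+\sum_i(\kappa_i+y_i)\,b_i^2,\\
h'&=h-|\pi_F\cdot|^2+q_h+\sum_i(\kappa_i-y_i)\,b_i^2
\end{align*}
such that $\Phi^*g\sim_{25\tau^{3/2}}g'$ and $\Psi^*h\sim_{25\tau^{3/2}}h'$. The new terms are smooth, the sums are locally finite, and:
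\begin{itemize}
\item[(a)] $b_i=c_i\ell_i$, where the function $c_i$ is supported in some $U$ with $\ell_i\in\Lambda_U$, and $\sum c_i^2=\tau\chi^2$. At each $p\in\supp\chi$, the form $\sum b_i^2$ is $\tau\chi(p)^2$ times a convex combination of forms $[\Lambda_U]$ with $p\in U$.
\item[(b)] $t^4/8\le\kappa_i\le2t^2$ and $|y_i|\le2t$.
\item[(c)] $q_g$ and $q_h$ are forms on $E\oplus F$, equal to $|\pi_F\cdot|^2$ outside a closed subset of $M$ contained in $O$. Both lie between $(1-t)^2Q$ and $((1+t)^2+2\tau)Q$, for a form $Q\geq 0$ satisfying
\[
\Big|\sqrt{Q(v)}-|\pi_Fv|\Big|\le t^2\Big(\sum_ib_i(v)^2\Big)^{1/2}.
\]
\end{itemize}
\end{lem}

\begin{proof}
Choose a continuous $L\ge 1$ such that $\|W^{-1}\|\le L$ whenever $W$ is invertible and $g\circ W\ge g/3$ or $h\circ W\ge h/3$. Let $\delta$ serve in Lemma \ref{lem:pert} for both metrics, with tolerance $\min(\eta,\tau^{3/2})$. Take $\psi_j,\tilde\psi_j$ from Lemma \ref{lem:part}, and keep only the indices for which $\supp\tilde\psi_j$ meets $\supp\chi$. If the cover is fine enough, each of these supports lies in some set $U=U_j$, and on it $1/\delta$, $d\chi$, $g^{-1}$, $h^{-1}$ and the derivatives of $g^{-1}$, $h^{-1}$ are bounded.

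\smallskip
\noindent\emph{The perturbations.} Let $i$ run through the triples $(j,\ell,\vartheta)$ with $\ell\in\Lambda_{U_j}$ and $\vartheta\in\{0,\pi/2\}$. For constants $r_j,r_j'>0$ to be chosen, put $\ell_i=\ell$, $b_i=c_i\ell_i$ and
\[
c_i=\Big(\frac\tau{\#\Lambda_{U_j}}\Big)^{1/2}\chi\psi_j\cos\Big(\frac{\ell(p)}{r_j'}+\vartheta\Big),\qquad
\varphi_i=r_j'\Big(\frac\tau{\#\Lambda_{U_j}}\Big)^{1/2}\chi\psi_j\sin\Big(\frac{\ell(p)}{r_j'}+\vartheta\Big).
\]
Then (a) holds, and in particular $\sum b_i^2\le2\tau g$ and $\sum b_i^2\le2\tau h$. Adding, if necessary, indices with $\psi_j=\tilde\psi_j=0$, we can label an orthonormal basis $(z_i)$ of $F$ by the same set. Put
\begin{gather*}
\zeta_i=\langle z_i,\cdot\rangle,\qquad\beta_i=\zeta_i+b_i,\qquad
\theta_i(p)=\frac{\zeta_i(p)+\varphi_i(p)}{r_j},\\
m=1+\frac{t^2}2,\qquad a(\theta)=(1+t\cos\theta)-\frac{(1+t\cos\theta)^2}m .
\end{gather*}
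We have $|a|\le1$, and $a$ has mean zero, so it has a periodic primitive $\tilde a$. Let $b_i^\sharp$ be the vector field defined by $h(b_i^\sharp,\cdot)=b_i$. With $\alpha_i=1+t\tilde\psi_j\cos\theta_i$ and $a_i=a(\theta_i)$, define
\begin{align*}
V&=\sum_ir_j\big(t\tilde\psi_j\sin\theta_i\;z_i+\tilde a(\theta_i)\,b_i^\sharp\big),\\
Wv&=v+\sum_i\beta_i(v)\big((\alpha_i-1)z_i+a_ib_i^\sharp\big).
\end{align*}
The contribution of a fixed $j$ to $V$ and to $I+dV-W$ is supported in $\supp\tilde\psi_j$. It consists of terms containing $d\varphi_i-b_i=O(r_j')$, and of terms which are $O(r_j)$ once $r_j'$ is fixed. Choosing first $r_j'$ and then $r_j$, we get $|V|\le\delta$ and $\|I+dV-W\|\le\delta$. We put $\Psi=\id+V$. We define $\Phi$ in the same way and with the same $\theta_i$, replacing $h$ by $g$ and $t$ by $-t$, and we choose $r_j',r_j$ so as to serve for both.

\smallskip
\noindent\emph{The new metrics.} Put $\xi_i=\beta_i-b_i/m=\zeta_i+(1-1/m)b_i$ and $Q=\sum\xi_i^2$. Note that they are the same for $g$ and for $h$. We have
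\[
2(\alpha_i-1)\beta_i\zeta_i+(\alpha_i-1)^2\beta_i^2+2a_i\beta_ib_i
=-\zeta_i^2+\alpha_i^2\xi_i^2+\Big(1-\frac{\alpha_i^2}{m^2}\Big)b_i^2 .
\]
This is clear where $b_i=0$. Elsewhere $\tilde\psi_j=1$, so $a_i=\alpha_i-\alpha_i^2/m$, and both sides equal $-\zeta_i^2+(\alpha_i\beta_i-b_i)^2+2a_i\beta_ib_i$. Using \eqref{eq:fresh}, and the fact that every $b_i$ vanishes on $F$, we obtain
\begin{equation}\label{eq:hW}
h\circ W=h-|\pi_F\cdot|^2+\sum_i\alpha_i^2\xi_i^2+\sum_i\Big(1-\frac{\alpha_i^2}{m^2}\Big)b_i^2+R,
\end{equation}
where $R(v)=h\big(\sum a_i\beta_i(v)b_i^\sharp\big)$. Let $\tilde R(v)=h\big(\sum a_i\xi_i(v)b_i^\sharp\big)$, and let $h'$ be the right-hand side of \eqref{eq:hW} with $\tilde R$ in place of $R$. Put $q_h=\sum\alpha_i^2\xi_i^2+\tilde R$, and define $g'$ and $q_g$ likewise. Since
\begin{gather*}
1-\frac{(1\pm t\cos\theta_i)^2}{m^2}=\kappa_i\mp y_i,\\
\text{where}\qquad\kappa_i=\frac{t^2\sin^2\theta_i+t^4/4}{m^2},\qquad y_i=\frac{2t\cos\theta_i}{m^2},
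\end{gather*}
the forms $g'$ and $h'$ have the stated shape, and (b) holds.

The inequality $\sum b_i^2\le2\tau h$ gives, by duality, $h(\sum s_ib_i^\sharp)\le2\tau\sum s_i^2$ for all scalars $s_i$. Hence $\tilde R\le2\tau Q$, and (c) follows. On $O$ we have $|\pi_F\cdot|^2\le h$, so the same inequality gives
\[
\sqrt R\le\sqrt{2\tau}\,(1+\sqrt{2\tau})\sqrt h,\qquad\big|\sqrt R-\sqrt{\tilde R}\big|\le2\tau\sqrt h,
\]
and therefore $|R-\tilde R|\le8\tau^{3/2}h$. Moreover $Q\ge\frac12|\pi_F\cdot|^2-\sum b_i^2$, so both $h\circ W$ and $h'$ are at least
\[
h-\tfrac35|\pi_F\cdot|^2-2\sum b_i^2\ge h/3 .
\]
Outside $O$ both are equal to $h$. Thus $h\circ W\sim_{24\tau^{3/2}}h'$. The operator $W$ is injective and $W-I$ has finite rank, so $W$ is invertible and $\|W^{-1}\|\le L$. Lemma \ref{lem:pert} now gives the assertions about $\Psi$. The argument for $\Phi$ is identical.
\end{proof}

The fluctuations $y_i$ are much larger than the gains $\kappa_i$. We shall choose the functionals so that the fluctuations merely multiply all the eigenvalues by a common factor. For positive definite forms $g_E,h_E$ on a finite-dimensional space $E\neq 0$, we denote by $u_-$ and $u_+$ the minimum and the maximum of $\log(h_E/g_E)$ on $E\setminus\{0\}$. It is crucial that the constant $\rho$ below does not depend on $\dim E$.

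\begin{prop}\label{prop:lam}
Given $0<c\le1$ and $B>0$, there is $\rho\in(0,\frac14)$ with the following property. Let $O,\chi,E,F$ be as in Lemma \ref{lem:step}, and let $g,h$ be metrics on $M$ which on $O$ are sums of smooth fields of forms
\begin{equation}\label{eq:shape}
g=g_E+g_R+|\pi_F\cdot|^2,\qquad h=h_E+h_R+|\pi_F\cdot|^2 .
\end{equation}
Here $g_E,h_E$ are positive definite forms on $E$ with $|u_\pm|\le B$, and $g_R,h_R$ are nonnegative forms on $F^\perp$. Let $\eta>0$.

Then there are diffeomorphisms $\Phi,\Psi$ supported in $O$, with $\|\Phi\|_d,\|\Psi\|_d\le\eta$, and metrics $g'\sim_\eta\Phi^*g$ and $h'\sim_\eta\Psi^*h$ which on $O$ are sums of smooth fields
\[
g'=g_E'+g_R+g_F,\qquad h'=h_E'+h_R+h_F .
\]
Outside a closed subset of $M$ contained in $O$, the metrics and their summands are unchanged. Moreover:
\begin{itemize}
\item[(a)] $g_E',h_E'$ are positive definite forms on $E$, and their extreme values $u'_\pm$ satisfy
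\[
|u_\pm'-u_\pm|\le c,\qquad u_+'-u_-'\le e^{-\rho\chi^2}(u_+-u_-)+\eta .
\]
\item[(b)] $g_F,h_F$ are nonnegative forms on $E\oplus F$, and $g_F\sim_ch_F$.
\item[(c)] $g'+h'\sim_cg+h$.
\end{itemize}
\end{prop}

\begin{proof}
Put
\[
t=\frac c{10},\qquad c_B=\frac1{2\cosh^2((B+1)/2)},\qquad\rho=\frac{c_Bt^4}8 .
\]
Let $k=\dim E$, let $\varepsilon>0$ be small, and fix a positive integer $\nu\ge(\log k)/\varepsilon$.

\smallskip
\noindent\emph{Smoothing the extreme values.} For a pair of positive definite forms on $E$, let $e^{u_1},\dots,e^{u_k}$ be the eigenvalues of $g_E^{-1}h_E$, and put
\[
S_\pm=\pm\frac1\nu\log\tr\,(g_E^{-1}h_E)^{\pm\nu},\qquad D=S_+-S_-,\qquad
\mu_l^\pm=\frac{e^{\pm\nu u_l}}{\sum_ne^{\pm\nu u_n}} .
\]
The functions $S_\pm$ of the pair are smooth and invariant under $GL(E)$. We have $0\le\pm(S_\pm-u_\pm)\le\varepsilon$. The number $\pm(S_\pm-\sum\mu_l^\pm u_l)$ is the entropy of $\mu^\pm$ divided by $\nu$, and hence
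\begin{equation}\label{eq:gibbs}
\sum_l\mu_l^\pm|u_l-u_\pm|\le\varepsilon .
\end{equation}

\smallskip
\noindent\emph{Choice of the functionals.} Consider a pair with $|u_\pm|\le B+1$. Choose a basis $e_1,\dots,e_k$ of $E$, orthogonal for both forms, and scale it so that
\[
\frac1{g_E(e_l)}+\frac1{h_E(e_l)}=1 .
\]
Let $\Lambda$ consist of the $2^k$ functionals $\ell$ with $\ell(e_l)=\pm1$ for all $l$. Then $[\Lambda]=\sum(e_l^*)^2$ is at most $g_E$ and at most $h_E$. For $\ell\in\Lambda$, let a dot denote the derivative in the direction $\big((\kappa+y)\ell^2,(\kappa-y)\ell^2\big)$. Only diagonal entries enter the derivative of the trace, so
\[
\dot S_\pm=\sum_l\mu_l^\pm\Big(\frac{\kappa-y}{h_E(e_l)}-\frac{\kappa+y}{g_E(e_l)}\Big)
=-y-\kappa\sum_l\mu_l^\pm\tanh\frac{u_l}2 .
\]
Thus $y$ cancels in $\dot D$. The derivative of $\tanh(u/2)$ lies in $[c_B,\frac12]$ for $|u|\le B+1$, so \eqref{eq:gibbs} gives $\dot D\le-\kappa(c_BD-2\varepsilon)$. Therefore
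\begin{equation}\label{eq:bal}
|\dot S_\pm|<3t,\quad\dot D<-\rho D+\varepsilon
\qquad\text{whenever}\quad\frac{t^4}8\le\kappa\le2t^2,\ |y|\le2t .
\end{equation}
With the same set $\Lambda$, the strict inequalities \eqref{eq:bal} persist for all nearby pairs, and so do $[\Lambda]\le2g_E$ and $[\Lambda]\le2h_E$.

\smallskip
\noindent\emph{Iteration.} Let $N$ be a large integer and $\tau=1/N\le t^2$. Split $F$ into an orthogonal sum of $N$ infinite-dimensional subspaces. We apply Lemma \ref{lem:step} $N$ times, with displacement at most $\eta/N$, using one of these subspaces each time. At each step the terms $\sum(\kappa_i\pm y_i)b_i^2$ are added to $g_E$ and $h_E$, and the sets $U$ and $\Lambda_U$ are chosen for the current $g_E,h_E$ as above. Condition \eqref{eq:fresh} remains true for the subspaces not yet used.

By (a) and (b) of the lemma, one step changes $g_E$ and $h_E$ by a relative amount at most $\tau$. The pairs with $|u_\pm|\le B+1$ form a compact set modulo $GL(E)$. So Taylor's formula and \eqref{eq:bal} show that, at every point, the increments in one step satisfy
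\[
|\Delta S_\pm|\le3t\tau+C\tau^2,\qquad\Delta D\le\tau\chi^2(-\rho D+\varepsilon)+C\tau^2,
\]
where $C$ depends only on $k$, $\nu$ and $B$. Hence $u_\pm$ never moves by more than $3t+C\tau+2\varepsilon$ from its initial value. This is at most $c$ if $\varepsilon$, and then $\tau$, are small. By induction, the bound $|u_\pm|\le B+1$ is thus valid at every step. At the end $D$ is at most $e^{-\rho\chi^2}$ times its initial value, plus $\varepsilon+C\tau$. This proves (a).

Let $\Phi$ and $\Psi$ be the compositions of the diffeomorphisms obtained. The accumulated error in the metrics is $25N\tau^{3/2}=25\sqrt\tau$, which is at most $\eta$ for large $N$. Let $g_F$, $h_F$ and $\bar Q$ be the sums of the forms $q_g$, $q_h$ and $Q$ over all the steps. Then $g_F$ and $h_F$ lie between $(1-t)^2\bar Q$ and $((1+t)^2+2t^2)\bar Q$, which gives (b).

Finally, the fluctuations cancel in $g_E+h_E$. At each step $\sum b_i^2\le\tau(g_E+h_E)$, and $g_E+h_E$ increases by $2\sum\kappa_ib_i^2$. So this sum grows in total by a factor at most $e^{4t^2}$, and the forms $\sum b_i^2$ of all the steps add up to at most $2(g+h)$. Consequently $\big|\sqrt{\bar Q}-|\pi_F\cdot|\big|\le t^2\sqrt{2(g+h)}$. As $2|\pi_F\cdot|^2\le g+h$ on $O$, these estimates give $|g'+h'-g-h|\le4t(g+h)$, and (c) follows.
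\end{proof}

We can now combine the two operations.

\begin{prop}\label{prop:round}
Given $0<\omega_0\le\omega_1$, there is $\gamma>0$ with the following property. Let $h$ be a metric on $M$ with $\omega_0\le\omega_h\le\omega_1$ on an open set $O$. Let $C\subset O$ be closed in $M$, and let $\eta>0$. Then there is a diffeomorphism $\Theta$ supported in $O$ such that $\|\Theta\|_d\le\eta$ and
\[
\omega_{\Theta^*h}\le\omega_h+\eta\ \text{ on }M,\qquad
\omega_{\Theta^*h}\le\omega_h-\gamma\ \text{ on }C,\qquad
\Theta^*g_0\sim_{4\omega_1}g_0 .
\]
\end{prop}

\begin{proof}
Let $\rho$ be given by Proposition \ref{prop:lam} for $c=\min(1,\omega_0/12)$ and $B=\omega_1$. Put $\gamma=\omega_0(1-e^{-\rho})/2$. We may assume that $h$ is normalized, and we write $\omega=\omega_h$. Choose a closed neighbourhood $C'\subset O$ of $C$, and a smooth $\chi:M\to[0,1]$ supported in $O$ and equal to $1$ on an open set $O'\supset C'$. Enlarging $d$, we may assume that it is complete, that $\omega$ is $1$-Lipschitz for $d$, and that $d(C,M\setminus C')\ge1$. We work with a small $\varepsilon>0$, and $O(\varepsilon)$ denotes a quantity bounded by an absolute multiple of $\varepsilon$.

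\smallskip
\noindent\emph{Construction.} Proposition \ref{prop:rank}, with tolerance $\varepsilon$, gives $\Psi_0$, $h'$, $T$ and $(E_j)$. Choose a continuous $n:M\to[1,\infty)$ such that the range of $T(p)$ lies in $E_j$ whenever $j\ge n(p)$. For $j\ge1$ put
\[
O_j=O'\cap\{j-\tfrac12<n<j+\tfrac32\},
\]
and let $\chi_j:M\to[0,1]$ be smooth, supported in $O_j$ and equal to $1$ on $C'\cap\{j\le n\le j+1\}$. The family $(O_j)$ is locally finite, and only consecutive members can meet. Choose mutually orthogonal infinite-dimensional closed subspaces $F_j$ with $F_j\perp E_{j+3}$, by selecting their basis vectors one at a time.

Starting from the pair $(g_0,h')$, we apply Proposition \ref{prop:lam} successively for $j=1,2,\dots$, with the data $O_j$, $\chi_j$, $E_{j+2}$, $F_j$ and the tolerance $2^{-j}\varepsilon$. Let us check its hypotheses. On $O_j$ the initial forms differ from $g_0$ only by forms on $E_{j+2}$. They can have been altered only by application number $j-1$. This added forms on $E_{j+1}$, and replaced $|\pi_{F_{j-1}}\cdot|^2$ by two forms on $E_{j+1}\oplus F_{j-1}$. The spaces $E_{j+2}$, $F_{j-1}$ and $F_j$ are mutually orthogonal. Hence \eqref{eq:shape} holds on $O_j$, where $g_R$ and $h_R$ are these two forms plus the standard form on $(E_{j+2}\oplus F_{j-1}\oplus F_j)^\perp$. In particular $g_R\sim_ch_R$. On $O_{j-1}\cap O_j$, the passage from $E_{j+1}$ to $E_{j+2}$ only adds eigenvalues equal to $1$. So $|u_\pm|\le\omega/2+\varepsilon+c\le B$ on $O_j$, as required.

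Let $\Phi_j,\Psi_j$ be the resulting diffeomorphisms. By Lemma \ref{lem:comp},
\[
\Phi=\Phi_1\circ\Phi_2\circ\cdots\qquad\text{and}\qquad\Psi=\Psi_0\circ\Psi_1\circ\Psi_2\circ\cdots
\]
are diffeomorphisms supported in $O$. The pairs of metrics are locally eventually constant, and their limit $(\tilde g,\tilde h)$ satisfies $\Phi^*g_0\sim_\varepsilon\tilde g$ and $\Psi^*h\sim_{2\varepsilon}\tilde h$. Put $\Theta=\Psi\circ\Phi^{-1}$, so that $\|\Theta\|_d\le3\varepsilon$.

\smallskip
\noindent\emph{Estimates.} Fix $p\in\bigcup O_j$. At each stage, let $J$ be the smallest interval containing $u_-$, $u_+$ and $[-c,c]$. The summands outside the finite-dimensional block are related by $\sim_c$. So the logarithm of the quotient of the two metrics at $p$ takes its values in $J$.

Initially $J\subset[-\omega/2-\varepsilon,\omega/2+\varepsilon]$. At most two applications affect $p$, so the endpoints of $J$ never exceed $\omega/2+\varepsilon+2c$ in absolute value. After application $j$ there are two cases. If one endpoint of $J$ is $\pm c$, then
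\[
|J|\le\omega/2+\varepsilon+3c\le\tfrac34\omega+\varepsilon\le e^{-\rho}\omega+\varepsilon .
\]
Otherwise $|J|=u_+'-u_-'$, which is at most $e^{-\rho\chi_j(p)^2}$ times the previous length, plus $\varepsilon$. At points of $C'$ some $\chi_j$ equals $1$, and outside $\bigcup O_j$ the pair is $(g_0,h')$. We conclude that the oscillation of $\log(\tilde h_p/\tilde g_p)$ on $H\setminus\{0\}$ is at most $\omega(p)+O(\varepsilon)$ for every $p\in M$, and at most $e^{-\rho}\omega(p)+O(\varepsilon)$ for $p\in C'$.

Now $\Phi^*(\Theta^*h)=\Psi^*h$, so $\omega_{\Theta^*h}(\Phi(p))$ is the oscillation of $\log(\Psi^*h/\Phi^*g_0)$ at $p$. By the choice of $d$ we have $|\omega\circ\Phi-\omega|\le\varepsilon$ and $\Phi^{-1}(C)\subset C'$. The two bounds for $\omega_{\Theta^*h}$ follow if $\varepsilon$ is small.

For the last assertion put $s=\omega_1/2+2c+\varepsilon$. On $O$ we have seen that $\tilde g\sim_s\tilde h$, and Proposition \ref{prop:lam}(c) gives $\tilde g+\tilde h\sim_s2g_0$. Hence $\tilde g\sim_{2s}g_0$ and $\tilde h\sim_{2s}g_0$. Also $h\sim_{\omega_1/2}g_0$ on $O$. Thus $\Theta^*g_0$ and $g_0$ are related with tolerance $4s+\omega_1/2+O(\varepsilon)<4\omega_1$.
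\end{proof}

\section{Uniformization and global inversion}

Our first main result follows by repeating Proposition \ref{prop:round} a locally finite number of times.

\begin{thm}\label{thm:smooth}
Let $g$ and $h$ be Riemannian metrics on a Hilbert manifold $M$, let $d$ be any distance on $M$, and let $\varepsilon>0$. There is a smooth diffeomorphism $f:(M,g)\to(M,h)$ such that $\|f\|_d\le\varepsilon$ and $K_f\le1+\varepsilon$ everywhere.
\end{thm}

\begin{proof}
By Theorem \ref{thm:EE} we may assume that $M$ is open in $H$. We may also assume that $d$ is complete. It is enough to find, for every $h$ and every $\varepsilon$, a diffeomorphism $f_h$ with $\|f_h\|_d\le\varepsilon$ and $\omega_{f_h^*h}\le\varepsilon$. Indeed, $f_h\circ f_g^{-1}$ then has distortion at most $e^\varepsilon$ and displacement at most $2\varepsilon$.

Let $\omega=\omega_h$, and for $k\ge0$ put
\[
C_k=\{k\le\omega\le k+1\},\qquad O_k=\{k-1<\omega<k+2\}.
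\]
We pull back $h$ repeatedly by diffeomorphisms from Proposition \ref{prop:round}, with tolerances $\eta$ whose sum is at most $\varepsilon/4$. Let $\omega'$ be the current value of $\omega_h$, and let $\omega''$ be $\omega'$ minus the sum of the tolerances used so far. Then $\omega''$ never increases, and so $\omega'\le\omega+\varepsilon/4$ at all times.

For $k=0,1,2,\dots$ in turn, we use the proposition with
\[
O=O_k\cap\{\omega'>\varepsilon/2\},\quad C=C_k\cap\{\omega'\ge3\varepsilon/4\},\quad
\omega_0=\varepsilon/2,\quad\omega_1=k+2+\varepsilon .
\]
On $C_k$, one application replaces $\omega''$ by at most $\max(\omega''-\gamma,3\varepsilon/4)$, where $\gamma>0$ depends only on $k$ and $\varepsilon$. After finitely many applications $\omega''\le3\varepsilon/4$ on $C_k$, and we pass to $k+1$. The family $(O_k)$ is locally finite. By Lemma \ref{lem:comp}, the composition of all these mappings is the required $f_h$.
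\end{proof}

If we give up smoothness, the distortion can be removed entirely.

\begin{thm}\label{thm:conformal}
Under the assumptions of Theorem \ref{thm:smooth}, there is a conformal homeomorphism $f:(M,g)\to(M,h)$ with $\|f\|_d\le\varepsilon$.
\end{thm}

\begin{proof}
Conformal homeomorphisms can be composed and inverted. So we may assume that $M$ is open in $H$, that $g=g_0$ and that $d$ is complete. Theorem \ref{thm:smooth} gives $f_1$ with $\|f_1\|_d\le\varepsilon/2$ and $\omega_{f_1^*h}\le1$.

Suppose that the current metric has $\omega\le s$ on $M$. Apply Proposition \ref{prop:round} repeatedly with $O=\{\omega>s/2\}$, $C=\{\omega\ge2s/3\}$, $\omega_0=s/2$, $\omega_1=2s$, and tolerances whose sum is at most $s/12$. After finitely many steps $\omega\le3s/4$ on $M$, and we start again. We obtain diffeomorphisms $f_{n+1}=f_n\circ\Theta_n$ and positive numbers $s_n\to0$ such that
\[
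\omega_{f_n^*h}\le s_n,\qquad\Theta_n^*g_0\sim_{4s_n}g_0 .
\]
Once $f_n$ is fixed, $\Theta_n$ can be taken as close to the identity as we wish, for any distance. We use this freedom as follows.

The mapping $f_n$ is of class $C^1$ and has distortion at most $e^{s_n/2}$. So every point is the centre of a ball contained in $M$ on which the quotient $d_h(f_n(x),f_n(y))/|x-y|$ varies by a factor at most $e^{s_n}$. The supremum of the radii $\le1$ of such balls is a $1$-Lipschitz function of the centre. Hence there are positive $1$-Lipschitz functions $r_n\le r_{n-1}/2$ and numbers $\lambda_n(p)>0$ such that $B(p,4r_n(p))\subset M$ and
\begin{equation}\label{eq:sim}
e^{-s_n}\le\frac{d_h(f_n(x),f_n(y))}{\lambda_n(p)\,|x-y|}\le e^{s_n}
\qquad\text{for }x\ne y\text{ in }B(p,4r_n(p)).
\end{equation}
Having chosen $r_n$, we require, for all $x\in M$,
\[
|\Theta_n(x)-x|\le\frac{r_n(x)}{10\cdot2^n},\quad
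d(\Theta_n(x),x)\le\frac\varepsilon{2^{n+1}},\quad
d(f_{n+1}(x),f_n(x))\le\frac\varepsilon{2^{n+1}} .
\]
The last two conditions make $f_n$ and $f_n^{-1}$ converge uniformly. So $f=\lim f_n$ is a homeomorphism, and $\|f\|_d\le\varepsilon$. Write $f=f_n\circ\Theta_n\circ R_n$, where $R_n=\lim_m\Theta_{n+1}\circ\dots\circ\Theta_m$. Since $r_{n+1}$ is $1$-Lipschitz, the first condition gives $|R_n(x)-x|\le2^{-n}r_{n+1}(x)$.

Fix $p$ and a small $r>0$. Choose $n$ with $r_{n+1}(p)<r\le r_n(p)$, and note that $n\to\infty$ as $r\to0$. If $|x-p|\le r$, then $r_{n+1}(x)\le2r$, so $R_n$ moves $x$ by at most $2^{1-n}r$. Thus $R_n(x)\in B(p,2r_n(p))$ and $\Theta_n(R_n(x))\in B(p,3r_n(p))$. Integrating $d\Theta_n$ and $d\Theta_n^{-1}$ along segments, we see that $\Theta_n$ changes the distance between $R_n(x)$ and $R_n(p)$ by a factor at most $e^{2s_n}$. Together with \eqref{eq:sim}, this yields
\[
\sup_{|x-p|\le r}\Big|\frac{d_h(f(x),f(p))}{\lambda_n(p)}-|x-p|\Big|=o(r)\qquad(r\to0).
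\]
Taking $r=\max(|x_k-p|,|y_k-p|)$, we obtain the condition of Definition \ref{def:conf}.
\end{proof}

A mapping of an open subset of $H$ which is close enough to the identity is homotopic to it along segments. So the two theorems, combined with Theorem \ref{thm:EE}, give a complete classification.

\begin{cor}\label{cor:class}
Let $\varepsilon>0$. Every homotopy equivalence between Riemannian Hilbert manifolds is homotopic to a smooth diffeomorphism with $K_f\le1+\varepsilon$, and also to a conformal homeomorphism. In particular, every contractible Riemannian Hilbert manifold, and hence every contractible domain in $\ell^2$, is the image of the unit ball under mappings of both kinds.
\end{cor}

\begin{rem}
The bound $1+\varepsilon$ in Theorem \ref{thm:smooth} cannot be replaced by $1$, and the mapping in Theorem \ref{thm:conformal} cannot in general be smooth. Indeed, by Nevanlinna's theorem \cite{Nev}, no smooth conformal diffeomorphism maps the unit ball onto $\ell^2$.
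\end{rem}

We finally return to global inversion. Applying the two theorems to the metrics $g$ and $f^*h$, we obtain the following.

\begin{cor}\label{cor:inv}
Let $f:(M,g)\to(N,h)$ be a $C^1$ local diffeomorphism between Riemannian Hilbert manifolds, and let $\varepsilon>0$. There is a smooth diffeomorphism $\Theta$ of $M$, arbitrarily close to the identity, such that $K_{f\circ\Theta}\le1+\varepsilon$. There is also a homeomorphism $\Theta$, arbitrarily close to the identity, such that $f\circ\Theta$ is locally a conformal homeomorphism.
\end{cor}

The mappings $f$ and $f\circ\Theta$ have the same image and the same number of preimages of each point, and one is a covering map if and only if the other is. So the covering theorems of Hadamard type have no counterpart in terms of a bound on the quotient of the norm and the co-norm. Two instances are worth recording.

\begin{cor}
For every $\varepsilon>0$ there are smooth local diffeomorphisms $f_1,f_2:\ell^2\to\ell^2$ of distortion at most $1+\varepsilon$ such that $f_1$ is neither injective nor surjective, and $f_2$ is bijective but not quasisymmetric.
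\end{cor}

\begin{proof}
For $f_1$, apply Corollary \ref{cor:inv} to $x\mapsto(e^{x_1}\cos x_2,e^{x_1}\sin x_2,x_3,\dots)$. For $f_2$, apply it to $\varphi(x)=x+x_1^3e_1$ with the distance $|\varphi(x)-\varphi(y)|$, so that $|f_2-\varphi|\le1$. Then $|f_2(se_1)-f_2(0)|/|f_2(se_2)-f_2(0)|\to\infty$ as $s\to\infty$, which excludes quasisymmetry.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BK} D. Burghelea and N. H. Kuiper, \emph{Hilbert manifolds}, Ann. of Math. (2) 90 (1969), 379--417.

\bibitem{Dim} \emph{Dimension-free distortion of quasiconformal mappings and rigidity on annuli}, preprint (2026), arXiv:2612.33123.

\bibitem{EE} J. Eells and K. D. Elworthy, \emph{Open embeddings of certain Banach manifolds}, Ann. of Math. (2) 91 (1970), 465--485.

\bibitem{GI} F. W. Gehring and T. Iwaniec, \emph{The limit of mappings with finite distortion}, Ann. Acad. Sci. Fenn. Math. 24 (1999), 253--264.

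\bibitem{GJM} O. Gut\'u, J. A. Jaramillo and \'O. Madiedo, \emph{Metric regularity, pseudo-Jacobians and global inversion theorems on Finsler manifolds}, arXiv:2203.00395.

\bibitem{Had} J. Hadamard, \emph{Sur les transformations ponctuelles}, Bull. Soc. Math. France 34 (1906), 71--84.

\bibitem{Iwa} T. Iwaniec, \emph{The failure of lower semicontinuity for the linear dilatation}, Bull. London Math. Soc. 30 (1998), 55--61.

\bibitem{JMS} J. A. Jaramillo, \'O. Madiedo and L. S\'anchez-Gonz\'alez, \emph{Global inversion of nonsmooth mappings on Finsler manifolds}, arXiv:1201.4666.

\bibitem{John} F. John, \emph{On quasi-isometric mappings I}, Comm. Pure Appl. Math. 21 (1968), 77--110.

\bibitem{Nash} J. Nash, \emph{$C^1$ isometric imbeddings}, Ann. of Math. (2) 60 (1954), 383--396.

\bibitem{Nev} R. Nevanlinna, \emph{On differentiable mappings}, in: Analytic Functions, Princeton Univ. Press, 1960, 3--9.

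\bibitem{Pla} R. Plastock, \emph{Homeomorphisms between Banach spaces}, Trans. Amer. Math. Soc. 200 (1974), 169--183.

\bibitem{Pou} B. H. Pourciau, \emph{Global invertibility of nonsmooth mappings}, J. Math. Anal. Appl. 131 (1988), 170--179.

\bibitem{Vai} J. V\"ais\"al\"a, \emph{The free quasiworld. Freely quasiconformal and related maps in Banach spaces}, Banach Center Publ. 48 (1999), 55--118.

\bibitem{Zor1} V. A. Zorich, \emph{Homeomorphism of quasiconformal space maps}, Dokl. Akad. Nauk SSSR 176 (1967), 31--34.

\bibitem{Zor2} V. A. Zorich, \emph{The global homeomorphism theorem for space quasiconformal mappings, its development and related open problems}, Lecture Notes in Math. 1508, Springer, 1992, 132--148.

\bibitem{Zor3} V. A. Zorich, \emph{Invertibility of quasiconformal operators}, arXiv:2108.01408.

\end{thebibliography}

\end{document}
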